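# The sharp boundary for strong screening consistency under a trend correlation condition in case-control studies

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Trend correlation screening (TC-SIS) recovers the true model when feature variances and true signals stay bounded away from zero. These conditions exclude rare variants and weak effects, and they do not show where recovery becomes impossible.

**Results:** We find the smallest trend correlation that guarantees exact recovery of $s\le p/2$ true features among $p$, up to a factor $1+o(1)$, when each noise feature is independent of the binary response. If $\log p/\log n\to\infty$, where $n$ is the sample size, no condition is needed on variances, scores, numbers of levels, the case fraction or the dependence among features. Smaller $p$ is covered under a mild growth condition. A monotone likelihood ratio screen succeeds above the boundary. Below it, every procedure fails with probability tending to one in the worst case. The boundary is an optimization over $2\times2$ tables, which we solve for sparse models and for balanced designs. For sufficiently sparse models on a fixed set of scores, TC-SIS itself is optimal. It remains optimal, at a boundary that can be higher, when noise features are only uncorrelated with the response.

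**Conclusion:** For weak signals and noise independent of the response, the Gaussian recovery boundary survives rare variants in balanced designs. In unbalanced designs with sparse models it is too low by an explicit factor.

**Keywords:** Feature screening, Strong screening consistency, Minimax boundary, Rare variants, Isotonic regression

## 1 Background

Genome-wide association studies (GWAS) relate a case-control response to a very large number of categorical features. Feature screening, introduced by Fan and Lv [1], keeps the features whose marginal statistics are large. Dai, Fu and Reese [2] proposed TC-SIS, which uses the trend correlation. Their main theorem is *strong screening consistency*: for some cutoff, the selected model equals the true model with probability tending to one. Their condition (C1) bounds all standard deviations away from zero. Their condition (C2) requires covariances bounded away from zero for true features, and zero correlation for noise features. The theorem specifies neither the cutoff nor the admissible growth of $p$.

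Sufficient conditions for the same property are known for Pearson chi-square screening [3] and for categorical distance covariance and correlation [4, 5]. Sharp boundaries are known in idealized models. In the Gaussian sequence model, exact recovery requires a signal of about $\sqrt{2\log p}+\sqrt{2\log s}$ standard errors [6, 7]. The closest work to ours is that of Gao [8], who obtained this boundary for thresholding procedures in a chi-square model and applied it to GWAS by approximation. That approximation need not hold for rare variants, or when $\log p$ is comparable to $n$. Rare variants are treated in [9], but for a global test.

In this article we determine the boundary for the contingency tables themselves, over all procedures. Variances, signals and the case fraction may vanish, and both $p$ and $s$ may grow exponentially. We also show when TC-SIS attains the boundary.

Several ingredients are borrowed. Our boundary inverts a worst-case sphere-packing exponent [10]. Extremes of such exponents were found in [11] for symmetric channels of given capacity, whereas we fix a correlation and have no symmetry. The sparse formula rests on a known type of inequality between entropy and mean squared error (see [12]), and its weak-signal limit contains the Kearns–Saul constant [13]. Our screening statistic is the classical order-restricted likelihood ratio [14, 15].

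## 2 Methods

### 2.1 Some preliminaries

There are $n$ subjects, of whom $n\pi$ are cases ($Y=1$) and the rest are controls ($Y=0$), with $0<\pi<1$. The responses are fixed by design; Step 9 of the proofs covers random responses. The subjects' feature vectors are independent, with a law depending only on the response. Population quantities refer to the mixture with $\mathbb P(Y=1)=\pi$. Write $\pi_1=\pi$, $\pi_0=1-\pi$ and $\sigma_Y^2=\pi_0\pi_1$.

Feature $X_j$ takes $K_j$ distinct real scores and has standard deviation $\sigma_j$. Its trend correlation is $\varrho_j=|\mathrm{Corr}(X_j,Y)|$, with sample version $\hat\varrho_j$. A constant feature has correlation zero. TC-SIS selects
$$\widehat{\mathcal S}=\{j:\hat\varrho_j>c\}.$$
The true model $\mathcal S_T$ has size $s$ with $1\le s\le p/2$, and $\varrho_{\min}=\min_{j\in\mathcal S_T}\varrho_j$. Everything may depend on $n$.

A *table* is a nonnegative array $P=(P_{km})$ with finitely many rows $k$, columns $m=0,1$, and column sums $\pi_m$. Put $P_k=P_{k0}+P_{k1}$ and $\eta_k=P_{k1}/P_k$, ignoring empty rows. Define
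$$\chi(P)^2=\frac{\sum_kP_k(\eta_k-\pi)^2}{\sigma_Y^2},\qquad I(Q)=\sum_{k,m}Q_{km}\log\frac{Q_{km}}{Q_k\pi_m},\qquad D(Q\|P)=\sum_{k,m}Q_{km}\log\frac{Q_{km}}{P_{km}}.$$
By the Cauchy–Schwarz inequality, the trend correlation of $P$ is at most $\chi(P)$, with equality for two rows. Logarithms are natural, $h$ is the binary entropy, and $d(\cdot\|\cdot)$ is the binary Kullback–Leibler divergence.

For $R,E\ge0$, the *critical correlation* is
$$\varrho^*(R,E)=\sup\{\chi(P):\ I(Q)\le R,\ D(Q\|P)\le E\},\tag{1}$$
where $P$ and $Q$ are tables with any common number of rows. Informally, $Q$ is a table that could be observed both for some noise feature and for some true feature with law $P$. Set
$$R_n=\frac{\log p}{n},\qquad E_n=\frac{\log s}{n},\qquad \varrho^*_n=\varrho^*(R_n,E_n).$$

### 2.2 A monotone trend screening procedure

For a table $Q$ with rows ordered by score, let
$$I^{\uparrow}(Q)=\sup_{0<f_1\le\dots\le f_K<1}\ \sum_k\Big\{Q_{k1}\log\frac{f_k}{\pi}+Q_{k0}\log\frac{1-f_k}{1-\pi}\Big\}.$$
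Define $I^{\downarrow}$ with the order reversed. Both are computed by pooling adjacent violators. With $\hat Q^{(j)}$ the sample table of $X_j$, put
$$T_j=n\max\{I^{\uparrow}(\hat Q^{(j)}),I^{\downarrow}(\hat Q^{(j)})\}.$$
Monotone trend screening (MT-SIS) selects
$$\widehat{\mathcal S}_M=\{j:T_j>\tau\},\qquad \tau=\big(\sqrt{\log p}+2\sqrt L\big)^2,\qquad L=\min\{\max_jK_j,\ 1+\log n\}.\tag{2}$$
It uses neither $s$ nor $\varrho_{\min}$.

### 2.3 Theoretical properties

Let $\Lambda=2+\log(1/\sigma_Y^2)$. We use two conditions.

**(D1)** *Noise features.* Each $X_j$ with $j\notin\mathcal S_T$ is independent of $Y$.

Dependence among features is unrestricted. Independence is equivalent to $\varrho_j=0$ whenever $\mathbb P(Y=1\mid X_j)$ is monotone in the score, though not in general. Theorem 4(ii) treats the weaker assumption $\varrho_j=0$.

**(D2)** *Growth of the dimension.* $L+\Lambda=o(\log p)$.

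Since $\sigma_Y^2\ge1/(2n)$, this holds automatically if $\log p/\log n\to\infty$. For genotypes and a fixed case fraction, it only says that $p\to\infty$.

**Theorem 1** *(Sure Screening Property). For all $n$, $p$ and $x>0$, if $\varrho_{\min}>\varrho^*(\tau/n,(\log s+x)/n)$, then*
$$\mathbb P(\mathcal S_T\subseteq\widehat{\mathcal S}_M)\ge1-e^{-x}.$$
*Under (D1), whatever the signal strength,*
$$\mathbb P(\widehat{\mathcal S}_M\subseteq\mathcal S_T)\ge1-2e^{-2\sqrt{L\log p}}.$$

**Theorem 2** *(Sharp Strong Screening Consistency). Assume (D2) and fix $\varepsilon\in(0,1)$.*

*(i) If (D1) holds and $\varrho_{\min}\ge(1+\varepsilon)\varrho_n^*$, then $\mathbb P(\widehat{\mathcal S}_M=\mathcal S_T)\to1$.*

*(ii) For any procedure $\widetilde{\mathcal S}$ there are, for all large $n$, distributions with two-level features satisfying (D1) and $\varrho_{\min}\ge(1-\varepsilon)\varrho_n^*$, such that $\mathbb P(\widetilde{\mathcal S}=\mathcal S_T)\to0$.*

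Part (ii) includes joint and iterative procedures, even if they know $s$. The next theorem evaluates the boundary. Define $\phi$ on $[0,1/4]$ by $\phi(u(1-u))=h(u)$, and let
$$C_\pi(\varrho)=h(\pi)-\phi\big(\sigma_Y^2(1-\varrho^2)\big).\tag{3}$$

**Theorem 3** *(Form of the Boundary). For $R>0$ and $E\ge0$, the supremum in (1) is attained by $2\times2$ tables. It equals $1$ if $R\ge h(\pi)$. For $R<h(\pi)$:*

*(i) $\varrho^*(R,0)=C_\pi^{-1}(R)$.*

*(ii) If $\pi=1/2$, then $\varrho^*(R,E)=1-2u$, where $0<u\le\delta<1/2$ solve $h(\delta)=\log2-R$ and $d(\delta\|u)=E$.*

We now turn to TC-SIS. Let $g_j$ be the smallest gap between scores of $X_j$, and put
$$B_j=\frac{\text{range of the scores of }X_j}{\max(\sigma_j,g_j)},\qquad B=\max_{j\in\mathcal S_T}B_j.$$
Genotypes coded $0,1,2$ have $B_j\le2$ at every allele frequency. For a finite set $V$ of at least two scores, let $\varrho^\circ(R)$ be the supremum of the trend correlation over tables $Q$ on $V$ such that $D(Q\|N)\le R$ for some table $N$ on $V$ with zero covariance.

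**Theorem 4** *(Optimality of TC-SIS for Sparse Models). Fix $\varepsilon\in(0,1)$.*

*(i) Assume (D1), (D2) and $B^2\Lambda\log(2s)=o(\log p)$. Then $\varrho_n^*\sim\varrho^*(R_n,0)$. If $\varrho_{\min}\ge(1+\varepsilon)\varrho^*(R_n,0)$, the cutoff $c=\varrho^*(\tau/n,0)$ gives $\mathbb P(\widehat{\mathcal S}=\mathcal S_T)\to1$.*

*(ii) Let all scores lie in a fixed set $V$, let $\Lambda\log(2s)=o(\log p)$, and replace (D1) by $\varrho_j=0$ for $j\notin\mathcal S_T$. Take $L=|V|$ in (2). If $\varrho_{\min}\ge(1+\varepsilon)\varrho^\circ(R_n)$, the cutoff $c=\varrho^\circ(\tau/n)$ gives $\mathbb P(\widehat{\mathcal S}=\mathcal S_T)\to1$. Over the distributions with $\varrho_{\min}\ge(1-\varepsilon)\varrho^\circ(R_n)$, every procedure has worst-case error probability at least $\varepsilon/4-o(1)$.*

The proofs are in the Supplementary information. They also yield two corollaries.

**Corollary 1** *(a) If $\pi=1/2$ and $\log p=o(n)$, then $\sqrt n\,\varrho_n^*\sim\sqrt{2\log p}+\sqrt{2\log s}$.*

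*(b) If $\pi\neq1/2$ is fixed, $\log p=o(n)$ and $\log s=o(\log p)$, then*
$$n(\varrho_n^*)^2\sim2\kappa_\pi\log p,\qquad \kappa_\pi=\frac{1-2\pi}{2\pi(1-\pi)\log\{(1-\pi)/\pi\}}>1.$$

*(c) Fix $\pi,\varrho\in(0,1)$, and let $\log s=o(n)$ and $R_n\to R>0$. Uniformly over distributions satisfying (D1) and $\varrho_{\min}\ge\varrho$, strong screening consistency is attainable if $R<C_\pi(\varrho)$ and unattainable if $R>C_\pi(\varrho)$.*

**Corollary 2** *For every nonconstant feature and every $x>0$,*
$$\mathbb P\Big(|\hat\varrho_j-\varrho_j|>9B_j\sqrt{x/(n\sigma_Y^2)}\Big)\le6e^{-x}.$$

These are proved in Steps 6 and 7, respectively. With bounded scores, (C1) makes $B_j/\sigma_Y$ bounded. Corollary 2 and a union bound then recover both theorems of [2] for $\log p=o(n)$.

## 3 Results

We illustrate the theorems by three calculations.

### 3.1 Unbalanced designs

For $\pi<1/2$, the extremal table in Theorem 3(i) has case proportions $u$ and $1-u$, where $u(1-u)=\sigma_Y^2(1-\varrho^2)$ and $u\le\pi$. The second row has mass $(\pi-u)/(1-2u)$, which vanishes as $\varrho\to0$. So the hardest weak signal is a rare variant, which (C1) excludes. Relative to the Gaussian calculation, it multiplies the required sample size by $\kappa_\pi$. This factor is $2.02$ at $\pi=0.1$ and $10.8$ at $\pi=0.01$.

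The polycystic ovary syndrome study in [2] has 1,043 cases, 3,056 controls and 731,442 features. There $\kappa_\pi\approx1.20$ and $\varrho^*(R_n,0)\approx0.089$, against the Gaussian value $0.081$. These are values of the asymptotic boundary, not finite-sample guarantees.

### 3.2 Unbounded scores

TC-SIS can fail far above the boundary. Take $\pi=1/2$, $s=n^2$ and $p=n^3$, with features independent given $Y$. Noise features are fair coins. A true feature equals $n$ with probability $n^{-2}$ and equals $Y$ otherwise. Then $\varrho_{\min}\to1/\sqrt5$ and $\varrho_n^*\to0$, so MT-SIS succeeds.

With probability tending to one, however, some true feature takes the score $n$ exactly once. Its sample variance is of order $n$ and its sample covariance is bounded, so $\sqrt n\hat\varrho_j=O(1)$. The maximum of $\sqrt n\hat\varrho_j$ over noise features diverges in probability. Hence no cutoff makes TC-SIS consistent.

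### 3.3 Uncorrelated noise

The two boundaries in Theorem 4 can differ. Take $V=\{0,1,2\}$ and $\pi=1/2$. Under $N$, cases have score 1 and controls are uniform on $\{0,2\}$. Under $Q$, cases have score 1 and controls have score 0. Then $N$ has zero covariance and $D(Q\|N)=\frac12\log2$. Thus $\varrho^\circ(\frac12\log2)=1$, whereas $\varrho^*(\frac12\log2,0)\approx0.78$.

## 4 Discussion

Theorem 2 replaces the lower bounds on variances and covariances in [2] by one condition on the correlation, with a constant that cannot be improved. Under (D1) and (D2), extra levels and irregular scores cost nothing, because two-level features are least favorable.

The results have three limits. First, the boundaries are worst-case and first-order, and the threshold $\tau$ is conservative at moderate $p$. Second, for merely uncorrelated noise we determine the boundary only for sparse models on a fixed score set. Third, as in [2], exact recovery is a marginal notion: a marker correlated with the response through linkage disequilibrium cannot count as noise. The sure screening part of Theorem 1 does allow such markers.

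## 5 Conclusion

Under (D1) and (D2), $\varrho^*(\log p/n,\log s/n)$ is the sharp minimax boundary for strong screening consistency. MT-SIS attains it for every $s\le p/2$. TC-SIS attains it for sufficiently sparse models with genotype scores, at any allele frequencies.

## Supplementary information: proofs

### Step 1. Regularity of the boundary

Each of $\chi^2$, $I$ and $D$ is a sum over rows of functions homogeneous of degree one. Stacking the rows of $\theta(P,Q)$ and $(1-\theta)(P',Q')$ therefore shows that $(\varrho^*)^2$ is concave. It is also nondecreasing and nonnegative, so
$$\varrho^*(\theta R,\theta E)\ge\sqrt\theta\,\varrho^*(R,E),\qquad 0\le\theta\le1.\tag{4}$$
The diagonal table $P=Q$ gives $\varrho^*=1$ for $R\ge h(\pi)$. The inequality $z\log(1/z)\le1-z$ gives $h(\pi)\le\sigma_Y^2\Lambda$. Hence
$$\varrho^*(R,0)^2\ge R/h(\pi)\ge R/(\sigma_Y^2\Lambda),\qquad R\le h(\pi).\tag{5}$$

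In polar coordinates on the first quadrant, let $f=r(\sin^2\omega-\pi)$. Then $|\nabla f|^2=(\sin^2\omega-\pi)^2+\sin^22\omega\le2$. Moreover, $\sigma_Y\chi(P)$ is the Euclidean norm of the vector $(f(\sqrt{P_{k0}},\sqrt{P_{k1}}))_k$. Thus
$$\sigma_Y^2|\chi(P)-\chi(Q)|^2\le2\sum_{k,m}(\sqrt{P_{km}}-\sqrt{Q_{km}})^2\le2D(Q\|P).$$
So $\varrho^*(R,E)\le\varrho^*(R,0)+\sqrt{2E}/\sigma_Y$. With (5), this gives
$$\varrho^*(R,E)\le\big(1+\sqrt{2\Lambda E/R}\big)\varrho^*(R,0),\qquad R>0,\tag{6}$$
the case $R\ge h(\pi)$ being trivial.

### Step 2. Proof of Theorem 3

By Step 1 we may assume $0<R<h(\pi)$.

*The case $E=0$.* Here $Q=P$. We have $\phi'(v)=2\,\mathrm{artanh}(z)/z$ with $z=\sqrt{1-4v}$, so $\phi$ is strictly increasing and concave. Since $\sum_kP_k\eta_k(1-\eta_k)=\sigma_Y^2(1-\chi^2)$, Jensen's inequality gives
$$I(P)=h(\pi)-\sum_kP_k\,\phi(\eta_k(1-\eta_k))\ge C_\pi(\chi(P)).$$
Equality holds for two rows with proportions $u$ and $1-u$, where $u(1-u)=\sigma_Y^2(1-\chi^2)$. Such a table exists because $\pi$ lies between $u$ and $1-u$. This proves (i).

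*Attainment for $E>0$.* Rescale each row of $P$ and the matching row of $Q$ by a common nonnegative factor. The four column sums, $I$, $D$ and $\chi^2$ are linear in these factors. By Carathéodory's theorem for cones, seven rows suffice to preserve them all. Compactness and lower semicontinuity of $D$ now give an optimal pair. The optimum is below 1: if $\chi(P)=1$, every row of $P$, and hence of $Q$, contains a zero, which forces $I(Q)=h(\pi)$.

*Multipliers.* Extend the formulas for $\chi^2$, $I$ and $D$ to all nonnegative arrays, keeping $\pi$ fixed. Let $W(z,R',E')$ be the supremum of $\sigma_Y^2\chi(P)^2$ over pairs with column sums $z\in\mathbb R^4$, $I\le R'$ and $D\le E'$. This function is concave by stacking. It is finite near $((\pi_0,\pi_1,\pi_0,\pi_1),R,E)$, since one-row arrays are feasible there and the objective is at most the mass of $P$. So it has a supergradient $(\beta,\beta',a,b)$ at that point, with $a,b\ge0$.

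In fact $a,b>0$, since relaxing either constraint enough raises the optimum. For $R'$, use the diagonal table. For $E'$, let $Q$ have two equal rows and let $P$ be positive and nearly diagonal.

By the supergradient inequality, every optimal pair maximizes
$$\mathcal L=\sigma_Y^2\chi(P)^2-aI(Q)-bD(Q\|P)-\sum_{k,m}(\beta_mP_{km}+\beta_m'Q_{km})$$
over all pairs of arrays. By homogeneity the maximum is zero. Hence every possible row contributes at most zero to $\mathcal L$, and each row of an optimal pair contributes exactly zero.

*One row.* Take a row $(w_0,w_1)=(1-\eta,\eta)$ of $P$ and a row $t(\xi_0,\xi_1)$ of $Q$, with $\xi_0+\xi_1=1$. Put
$$\alpha=\frac b{a+b},\qquad\gamma_m=(\pi_m^ae^{-\beta_m'})^{1/(a+b)},\qquad Z=\gamma_0(1-\eta)^\alpha+\gamma_1\eta^\alpha.$$
The terms involving $Q$ equal
$$-(a+b)\,t\sum_m\xi_m\log\frac{\xi_m}{\gamma_mw_m^\alpha}-b\,t\log t.$$
Their unique maximizer is $\xi_m=\gamma_mw_m^\alpha/Z$ and $t=Z^{1/\alpha}/e$. Consequently
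$$F(\eta)=(\eta-\pi)^2+\frac beZ^{1/\alpha}-\beta_0(1-\eta)-\beta_1\eta\le0\quad\text{on }[0,1],$$
with equality at each $\eta_k$ of an optimal pair. By uniqueness, rows of the pair with equal $\eta_k$ are proportional, so they can be merged without changing $\chi$, $I$ or $D$.

*$F$ has at most two zeros.* Since $F'(0+)=+\infty$ and $F'(1-)=-\infty$, all zeros are interior maxima. Three of them would give $F''$ at least four zeros, by Rolle's theorem. Differentiation gives
$$F''=2-\frac be(1-\alpha)\gamma_0\gamma_1M,\qquad M=\{\eta(1-\eta)\}^{\alpha-2}Z^{1/\alpha-2}.$$
As a function of $\operatorname{logit}\eta$, $\log M$ has first and second derivatives
$$\alpha-2+3\eta+(1-2\alpha)\xi_1\qquad\text{and}\qquad3\eta(1-\eta)+\alpha(1-2\alpha)\xi_0\xi_1.$$
Where the first vanishes, $3\eta=(2-\alpha)\xi_0+(1+\alpha)\xi_1\in[1,2]$, so the second is at least $\frac23-\frac14>0$. Every critical point of $\log M$ is thus a strict local minimum, so there is at most one. Hence $F''$ has at most two zeros, and so does $F$. Every optimal pair therefore merges into at most two rows.

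*The balanced case.* Let $\pi=1/2$. Stack half of an optimal pair with half of its copy with the columns exchanged. The result is optimal and has $\chi>0$, so its proportions $\eta_k$ form a set $\{u,1-u\}$ with $u<1/2$. After merging, both tables have rows of mass $1/2$, with proportions $u,1-u$ for $P$ and $\delta,1-\delta$ for $Q$. Then
$$\chi(P)=1-2u,\qquad I(Q)=\log2-h(\delta),\qquad D(Q\|P)=d(\delta\|u).$$
The smallest feasible $u$ arises from the smallest feasible $\delta$. This proves (ii) for $E>0$. For $E=0$, (ii) follows from (i). ∎

### Step 3. True features: the first part of Theorem 1

We use standard facts on isotonic regression [15, Chapter 1]. Let $\xi_k=Q_{k1}/Q_k$, and let $\xi^*$ be its nondecreasing least squares fit with weights $Q_k$. On each of its level sets, $\xi^*$ is the weighted average of $\xi$. It also maximizes the monotone Bernoulli likelihood, and
$$\sum_kQ_k(\xi_k-\xi_k^*)\,y_k\le0\quad\text{for every nondecreasing }(y_k).\tag{7}$$
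Let $Q^*$ be the table with row totals $Q_k$ and proportions $\xi_k^*$. Then $I^\uparrow(Q)=I(Q^*)$. Taking the scores in (7) shows that the signed correlation of $Q$ is at most that of $Q^*$, and so at most $\chi(Q^*)$. Applying this in both directions gives
$$\hat\varrho_j\le\varrho^*(T_j/n,0).\tag{8}$$

Now suppose $\varrho_j>\varrho^*(R,E)$. We show that
$$\mathbb P(T_j\le nR)\le e^{-nE}.\tag{9}$$
By symmetry, assume the correlation is positive. Merge the levels within each level set of the population isotonic fit. This gives a table $P$ with strictly increasing $\eta_k$ and $\chi(P)\ge\varrho_j$. The sample table $\hat Q$ on the merged levels satisfies $nI^\uparrow(\hat Q)\le T_j$.

Let $\Gamma$ be the set of tables $Q\ll P$ with $I^\uparrow(Q)\le R$. It is convex, because $I^\uparrow$ is a supremum of linear functions. For $Q\in\Gamma$,
$$D(Q\|P)-D(Q^*\|P)=\sum_kQ_k\{h(\xi_k^*)-h(\xi_k)\}-\sum_kQ_k(\xi_k-\xi_k^*)\operatorname{logit}\eta_k\ge0,$$
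by Jensen's inequality on level sets and (7). If an end row has $\eta_k\in\{0,1\}$, then $\xi_k=\xi_k^*=\eta_k$ there, and its logit may be replaced by any finite value that preserves monotonicity. Since $I(Q^*)\le R$ and $\chi(P)>\varrho^*(R,E)$, we get $D(Q\|P)\ge D(Q^*\|P)>E$.

We finish with Csiszár's argument [16]. If $\mathbb P(\hat Q\in\Gamma)>0$, let $\mu$ be the law of the merged observations given this event, with marginals $\mu_i$. Superadditivity and convexity of divergence give
$$-\log\mathbb P(\hat Q\in\Gamma)\ge\sum_iD\big(\mu_i\,\|\,P(\cdot\mid Y_i)\big)\ge nD(\mathbb E_\mu\hat Q\,\|\,P)>nE,$$
since $\mathbb E_\mu\hat Q\in\Gamma$. This proves (9). Take $nR=\tau$ and $nE=\log s+x$, and sum over $\mathcal S_T$.

### Step 4. Noise features: the second part of Theorem 1

Let $0\le\lambda<1$ and $A=1/(1-\lambda)$. Agrawal [17, Theorem I.3] proved that the empirical law $\hat\nu$ of $m$ independent draws from a law $\nu$ on $K$ points satisfies
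$$\mathbb E\,e^{\lambda mD(\hat\nu\|\nu)}\le A^{K-1}.\tag{10}$$
Apply this to cases and controls separately. Any feature with $K$ levels and population table $N$ then satisfies
$$\mathbb E\,e^{\lambda nD(\hat Q\|N)}\le A^{2(K-1)}\le e^{AK}.\tag{11}$$
Under independence, $I^\uparrow(\hat Q)\le I(\hat Q)\le D(\hat Q\|N)$, so the same bound holds for $nI^\uparrow(\hat Q)$.

For a bound free of $K$, order the subjects by $X_j$, breaking ties at random. Under (D1), the ordered responses are distributed as independent Bernoulli$(\pi)$ variables conditioned on their sum being $n\pi$. That value is the mode, so it has probability at least $1/(n+1)$. Also $nI^\uparrow(\hat Q)\le U$, where $U$ is the same log likelihood ratio with each subject as its own level.

We bound $\mathbb Ee^{\lambda U}$ for unconditioned Bernoulli variables $Y_i$ by Spitzer's cyclic shift argument [18, 19]. Let $\tilde Y_i=Y_i+\zeta_i$, with $\zeta_i$ independent and uniform on $(0,n^{-2})$. The greatest convex minorant of the partial sums of $\tilde Y$ gives the unique partition into consecutive blocks such that:

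- (a) the block means of $\tilde Y$ strictly increase;
- (b) each proper initial segment of a block has a larger mean than the block.

Distinct means of the $Y_i$ differ by at least $n^{-2}$, so the $Y_i$ satisfy (a) and (b) with weak inequalities. Their block means are therefore their isotonic fit, and $U=\sum_J|J|\,d(\bar Y_J\|\pi)$, summed over the blocks $J$.

Fix block lengths $k_1,\dots,k_r$. Almost surely, exactly one cyclic shift of each block satisfies (b), and shifts do not change block means. So (b) contributes a factor $\prod_ik_i^{-1}$. After summing over the lengths, all $r!$ orderings of the block means contribute equally, so (a) contributes $1/r!$. By (10) with $K=2$,
$$\mathbb Ee^{\lambda U}\le\sum_r\frac1{r!}\sum_{k_1+\dots+k_r=n}\prod_{i=1}^r\frac A{k_i}=[z^n](1-z)^{-A}=\prod_{i=1}^n\Big(1+\frac{A-1}i\Big)\le e^{(A-1)(1+\log n)}.$$
The conditioning costs a factor $n+1\le e^{1+\log n}$. Together with (11), this gives $\mathbb Ee^{\lambda nI^\uparrow(\hat Q)}\le e^{AL}$. Markov's inequality with $A=\sqrt{\tau/L}$ yields
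$$\mathbb P(nI^\uparrow(\hat Q)>\tau)\le e^{-\tau+2\sqrt{L\tau}}=p^{-1}e^{-2\sqrt{L\log p}}.\tag{12}$$
Summing over both directions and all noise features completes the proof of Theorem 1. ∎

### Step 5. Proof of Theorem 2

Let $x_n=(\log p/\Lambda)^{1/3}$. By (D2), $x_n\to\infty$ and $\tau\sim\log p$.

*Part (i).* We have
$$\varrho^*\big(\tau/n,(\log s+x_n)/n\big)\le(1+o(1))\varrho_n^*.$$
If $\log s\ge x_n^2$, this follows from (4). Otherwise $\Lambda(\log s+x_n)/\tau\le(x_n^2+x_n)/x_n^3\to0$, and it follows from (6) and (4). Now apply Theorem 1 with $x=x_n$.

*A general lower bound.* For a table $P$, let $\mathbf P$ be the law of the $n$ observations of one feature. Suppose that $\mathbf P\ge w_1\mathbf M$ and $\mathbf N\ge w_0\mathbf M$ for a probability measure $\mathbf M$ and $w_0,w_1>0$. Draw $\mathcal S_T$ uniformly among sets of size $s$. Generate the features independently, from $\mathbf P$ on $\mathcal S_T$ and from $\mathbf N$ elsewhere.

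Represent each law as a mixture with a component $\mathbf M$, and mark the features drawn from that component. The numbers of marked true and noise features are $H_1\sim\mathrm{Bin}(s,w_1)$ and $H_0\sim\mathrm{Bin}(p-s,w_0)$. Condition on the data, the marks and the unmarked part of $\mathcal S_T$. The marked part is then uniform over $\binom{H_0+H_1}{H_1}$ sets, which is at least $H_0+1$ when $H_1\ge1$. So every procedure satisfies
$$\mathbb P(\widetilde{\mathcal S}=\mathcal S_T)\le(1-w_1)^s+\mathbb E\frac1{H_0+1}\le(1-w_1)^s+\frac2{p\,w_0}.\tag{13}$$
Being an average over $\mathcal S_T$, this bound also holds for some fixed $\mathcal S_T$.

*Part (ii).* Let $\theta=1-\varepsilon$ and $\theta'=1-\varepsilon/2$. Put $E'=E_n$ if $\log s\ge x_n^2$, and $E'=0$ otherwise. By (4), (6) and Theorem 3, for large $n$ there are two-row tables with
$$\chi(P)\ge(1-\varepsilon)\varrho_n^*,\qquad I(Q)\le\theta R_n,\qquad D(Q\|P)\le\theta E'.$$
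Take $N_{km}=Q_k\pi_m$, which satisfies (D1).

We use the inequality $w\log^2w\le(2+\log^+w)(w\log w-w+1)$. For $w=e^{-t}\le1$ it says $e^t\ge1+t+t^2/2$. For $w=e^t\ge1$ it says $(2+t)e^{-t}\ge2-t$, that is, $\tanh(t/2)\le t/2$. Apply it to $w=Q_{km}/N_{km}\le\sigma_Y^{-2}$ and sum against $N$. It follows that, under $\mathbf Q$, the variable $\log(\mathbf Q/\mathbf N)$ has mean $nI(Q)$ and variance at most $\Lambda nI(Q)$. By Chebyshev's inequality,
$$G_0=\{\mathbf Q\le p^{\theta'}\mathbf N\}\quad\text{satisfies}\quad\mathbf Q(G_0)\ge1-\frac{4\Lambda}{\varepsilon^2\log p}\to1.$$

If $E'=0$, then $P=Q$. Use (13) with $\mathbf M=\mathbf Q(\cdot\mid G_0)$, $w_1=\mathbf Q(G_0)$ and $w_0=p^{-\theta'}\mathbf Q(G_0)$. The bound tends to zero.

Otherwise $\log s\ge x_n^2\to\infty$. Let $G_1=\{\mathbf Q\le s^{\theta'}\mathbf P\}$. The negative part of $\log(\mathbf Q/\mathbf P)$ has $\mathbf Q$-mean at most 1, so Markov's inequality gives
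$$\mathbf Q(G_1^c)\le\frac{\theta\log s+1}{\theta'\log s}\to\frac\theta{\theta'}<1.\tag{14}$$
Thus $G=G_0\cap G_1$ has $\mathbf Q$-probability bounded away from zero. Use (13) with $\mathbf M=\mathbf Q(\cdot\mid G)$, $w_1=s^{-\theta'}\mathbf Q(G)$ and $w_0=p^{-\theta'}\mathbf Q(G)$. Both $sw_1$ and $pw_0$ diverge, so the bound again tends to zero. ∎

### Step 6. Proof of Corollary 1

In Theorem 3(ii), as $R,E\to0$,
$$\tfrac12-\delta=(1+o(1))\sqrt{R/2},\qquad\delta-u=(1+o(1))\sqrt{E/2}.$$
This gives (a). In (b) and (c), (6) gives $\varrho_n^*\sim\varrho^*(R_n,0)$. As $\varrho\to0$, we have $C_\pi(\varrho)\sim\sigma_Y^2\phi'(\sigma_Y^2)\varrho^2=\varrho^2/(2\kappa_\pi)$. Also $\kappa_\pi=\sinh(t)/t>1$ with $t=\operatorname{logit}\pi$. This gives (b). Part (c) follows from Theorem 2, since $C_\pi$ is continuous and strictly increasing. ∎

### Step 7. Proof of Corollary 2

Rescale the scores to have range 1, so that $B_j=1/\max(\sigma_j,g_j)\ge1$. For an independent copy $X_j'$,
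$$|\mathrm{Cov}(X_j,Y)|\le\tfrac12\mathbb E|X_j-X_j'|\le\sigma_j^2/g_j.$$
The same holds for the sample. Since also $\varrho_j\le1$,
$$\varrho_j\le B_j\sigma_j/\sigma_Y,\qquad\hat\varrho_j\le\hat\sigma_j/(g_j\sigma_Y).\tag{15}$$

Let $\delta=\sqrt{x/n}$ and $\Delta=\sqrt2\sigma_j\delta+\delta^2/3$. Put $Z_i=X_{ij}-\mathbb EX_j$, and consider the averages of $Z_i$, $Z_i(Y_i-\pi)$ and $Z_i^2$. In each, the summands have range at most 1 and average second moment at most $\sigma_j^2$. By Bernstein's inequality, all three averages are within $\Delta$ of their expectations with probability at least $1-6e^{-x}$. On this event the covariance error is at most $\Delta$, and
$$|\hat\sigma_j^2-\sigma_j^2|\le2\Delta,\qquad\hat\sigma_j^2\le\sigma_j^2+\Delta\le(\sigma_j+\delta)^2.$$

If $\sigma_j\ge8\delta$, then $\Delta\le\frac32\sigma_j\delta$, $|\hat\sigma_j-\sigma_j|\le3\delta$ and $\hat\sigma_j\ge\sigma_j/2$. By (15),
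$$|\hat\varrho_j-\varrho_j|\le\frac\Delta{\sigma_Y\hat\sigma_j}+\frac{3\delta\varrho_j}{\hat\sigma_j}\le\frac{9B_j\delta}{\sigma_Y}.$$
If $g_j\le\sigma_j<8\delta$, then $9B_j\delta/\sigma_Y>1$ and the bound is trivial. In the remaining case, $B_j=1/g_j$ and $\sigma_j,\hat\sigma_j\le9\delta$. By (15), both correlations then lie in $[0,9B_j\delta/\sigma_Y]$. ∎

### Step 8. Proof of Theorem 4

The extremal two-row table of Theorem 3(i), paired with $N_{km}=Q_k\pi_m$, shows that $\varrho^\circ(R)\ge\varrho^*(R,0)$. So in either part, the sufficient signal condition forces $R_n<h(\pi)$. In part (ii), $B$ is bounded because $V$ is fixed. Apply Corollary 2 with $x=\log s+\{\log p/(B^2\Lambda)\}^{1/2}$. By (5), with probability tending to one,
$$\max_{j\in\mathcal S_T}|\hat\varrho_j-\varrho_j|\le9B\sqrt{\frac{x\Lambda}{\log p}}\;\varrho^*(R_n,0)=o\big(\varrho^*(R_n,0)\big).\tag{16}$$

*Part (i).* By (6) and (4), $\varrho_n^*\sim\varrho^*(R_n,0)\sim c$. By (16), all true features are selected with probability tending to one. By (8), $\widehat{\mathcal S}\subseteq\widehat{\mathcal S}_M$, so Theorem 1 excludes the noise features.

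*Part (ii).* We first show that
$$\varrho^\circ(\theta R)\ge\theta\varrho^\circ(R),\qquad0<\theta\le1.\tag{17}$$
Given a feasible pair $(Q,N)$, let $v\in V$ be nearest to the mean score $\mu$ under $Q$, so that $(\mu-v)^2\le\mathrm{Var}_QX$. Mix both tables with weight $1-\theta$ on the table concentrated on row $v$. Covariances are multiplied by $\theta$, and the divergence becomes at most $\theta R$. The new variance under $Q$ is
$$\theta\,\mathrm{Var}_QX+\theta(1-\theta)(\mu-v)^2\le\mathrm{Var}_QX.$$
This proves (17), and hence $c\sim\varrho^\circ(R_n)$. By (16), all true features are selected with probability tending to one.

A noise feature has a population table $N$ with zero covariance. By (11) and the calculation in (12), $nD(\hat Q\|N)\le\tau$ for all noise features with probability tending to one. On that event $\hat\varrho_j\le c$ for each of them.

For the converse, let $\theta=1-\varepsilon/2$ and $\theta'=1-\varepsilon/4$. By (17), there is a table $Q$ with trend correlation at least $(1-\varepsilon)\varrho^\circ(R_n)$, and a table $N$ with zero covariance, such that $D(Q\|N)\le\theta R_n$. As in (14), the event $G_0=\{\mathbf Q\le p^{\theta'}\mathbf N\}$ has $\mathbf Q(G_0)\ge\varepsilon/4-o(1)$. Apply (13) with $P=Q$, $\mathbf M=\mathbf Q(\cdot\mid G_0)$, $w_1=\mathbf Q(G_0)$ and $w_0=p^{-\theta'}w_1$. The success probability is at most $1-\varepsilon/4+o(1)$. ∎

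### Step 9. Random responses

Theorems 2 and 4 also hold for independent, identically distributed subjects when $n\sigma_Y^2\to\infty$, with the procedures computed from the observed case fraction $\hat\pi$. Condition on the responses. With probability tending to one, $\hat\pi_m/\pi_m\in[1/\lambda_n,\lambda_n]$ for $m=0,1$, where $\lambda_n\downarrow1$ is deterministic.

Keep the laws of the features given $Y$ fixed, and replace $\pi$ by $\hat\pi$. Each of $D$, $I$ and $\mathrm{Var}\,X_j$ is a nonnegative linear function of $(\pi_0,\pi_1)$, or a minimum of such functions. Each therefore changes by a factor of at most $\lambda_n$. Moreover,
$$\varrho_j^2=\frac{\sigma_Y^2\{\mathbb E(X_j\mid Y=1)-\mathbb E(X_j\mid Y=0)\}^2}{\mathrm{Var}\,X_j},\qquad\chi^2=\sigma_Y^2\sum_k\frac{\{P(k\mid1)-P(k\mid0)\}^2}{P_k},$$
so these change by a factor of at most $\lambda_n^3$. By (4) and (17), both boundaries change by a factor $1+o(1)$. The upper bounds thus apply conditionally. The lower bounds apply with the tables chosen at $\pi$ and with $\theta$ replaced by $\theta\lambda_n$, averaging (13) over the responses before fixing $\mathcal S_T$. ∎

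## Abbreviations

GWAS: Genome-wide association studies; MT-SIS: Monotone trend sure independence screening; TC-SIS: Trend correlation sure independence screening
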